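\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{Scheduling a Human Channel by\\ Moving One Work--Rest Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a human operator who divides a time budget between rest and a fixed number of identical tasks, while a first-order \emph{utilization ratio} must stay between two limits. Each task pays a nondecreasing concave function of its processing time. Bastopcu and Ulukus showed that the optimal schedule has two phases: equally long tasks without rest, and then equally long tasks that each follow a rest and end at the upper limit. We give a short proof, which yields this form for some optimal schedule, and for every optimal schedule when the utility is strictly concave. The proof never solves the state equation. It uses one identity: over an interval that returns the utilization ratio to its starting value, the fraction of time spent working equals the average utilization ratio. Moving such an interval to a higher level therefore gains work at no cost in time. The same move shows that, in the schedules we obtain, the tasks of the first phase are at least as long as those of the second. This corrects a comparison stated in the original paper.
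\end{abstract}

\section{Introduction}
We consider the problem of dividing a fixed amount of time between work and rest for a person with $N$ equally demanding tasks. People perform best at an intermediate workload, an observation known as the Yerkes-Dodson law \cite{yd}. Recent workload is measured by a \emph{utilization ratio}, which climbs during work and decays during rest, and the schedule has to hold it between a lower and an upper limit. Extra time on a task brings diminishing returns, so the utility of a task is concave in its processing time, as in $u(t)=1-e^{-at}$ or $u(t)=\log(1+t)$.

The same kind of memory arises in channels and transmitters that heat up with use \cite{koch,ozel}, and in processors with a temperature limit. For processors, \cite{rajan} shows under certain assumptions that holding the temperature constant yields more work than alternately cooling and heating. The rule of idling only as much as the next task requires appears in \cite{kumar} for tasks of prescribed lengths.

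The closest earlier works are \cite{bu,ssb,sf}. Bastopcu and Ulukus \cite{bu} formulate the problem studied here, building on the model of \cite{ssb}, and find the two-phase structure of its solution. Theirs is the only proof that we know. It separates cases according to which constraints are tight, and uses four perturbation arguments. Three of these are repeated until a constraint is met, and two require computations with the exponential solution of the state equation. Savla and Frazzoli \cite{sf} study the stability of a queue with the same state equation. They cut trajectories into cycles that return to their initial state \cite[Lemmas~3.5 and~3.6]{sf}, and show from an explicit formula that a cycle of given duration holds more work when it starts higher \cite[Lemma~3.1]{sf}. The transfer of time between two tasks in \cite[Lemma~4]{bu} can also be read as moving a cycle. Our argument is related to both, but relies on no result from these papers.

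In this paper, we show that one operation, inserting a short cycle and paying for it with spare time or with a lower cycle, replaces all four perturbation arguments of \cite{bu}. A cycle does not disturb the remainder of the trajectory, so nothing has to be propagated to later tasks, and no step has to be repeated. The work that it contains is read off from a one-line identity. We recover the structural result of \cite{bu} as Theorem~\ref{thm}, for nondecreasing concave utilities that need not be differentiable. We then compare the processing times of the two phases. A comparison is stated without proof in \cite[Lemma~5]{bu}; we show that parts of it fail, and prove a corrected version.

\section{System Model and the Problem}\label{sect:model}
We use the model and notation of \cite{bu}. There are $N\geq1$ tasks and a time budget $T>0$. For $i=1,\dots,N$ in turn, the operator rests for $r_i\geq0$ and then works on task $i$ for $t_i\geq0$. Let $b(t)$ equal $1$ during work and $0$ during rest. For a constant $\alpha>0$, the utilization ratio $x(t)\in[0,1]$, which we also call the \emph{level}, obeys
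\begin{align}
\frac{dx(t)}{dt}=\alpha\big(b(t)-x(t)\big),\qquad x(0)=x_0. \label{ode}
\end{align}
We write $\bar{x}_i$ and $x_i$ for the levels at which the work on task $i$ starts and ends. The limits satisfy $0\leq x_{min}<x_{max}\leq1$ and $x_{min}\leq x_0\leq x_{max}$. The utility $u$ is nondecreasing, concave and continuous\footnote{Continuity can fail only at $0$. If it does, raise $u(0)$ to $u(0^+)$. Theorem~\ref{thm} gives an optimal policy with all $t_i>0$ for the new utility, so the two optimal values agree and the theorem carries over.} on $[0,\infty)$. The problem is
\begin{align}
\max_{\{t_i,r_i\}}\quad & \sum_{i=1}^N u(t_i)\nonumber\\
\mbox{s.t.}\quad & \sum_{i=1}^N (t_i+r_i)\leq T\nonumber\\
& \bar{x}_i\geq x_{min},\quad x_i\leq x_{max},\quad\forall i. \label{problem}
\end{align}
The last line says that the whole trajectory lies in $[x_{min},x_{max}]$. The feasible set is compact and contains the zero policy, so the optimal policies form a nonempty compact set.

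If the operator can work for all of $T$ without passing $x_{max}$, then Jensen's inequality shows that $r_i=0$, $t_i=T/N$ is optimal, and is the only optimal policy when $u$ is strictly concave. This settles the case $x_{max}=1$. In all the lemmas we therefore assume $x_{max}<1$, so that work strictly raises the level.

\section{Structure of the Optimal Solution}
In this section, we show what a policy must look like if it cannot be improved. An \emph{improvement} is a passage from one feasible policy to another that changes the processing times, up to their order, only in one of the following two ways:
\begin{itemize}
\item one processing time increases; or
\item for some $t_j<t_i$, the time $t_i$ decreases by an amount $\delta\in(0,t_i-t_j)$, and $t_j$ increases by at least $\delta$.
\end{itemize}
A feasible policy is \emph{efficient} if it has no improvement. By monotonicity and concavity, an improvement never lowers the reward, and raises it if $u$ is strictly concave (and hence strictly increasing). Thus, for strictly concave $u$, every optimal policy is efficient. For general $u$, an optimal policy with the largest value of $\sum_i\sqrt{t_i}$ is efficient.

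Our first lemma shows that no task is skipped.

\begin{lemma}\label{lem:positive}
In an efficient policy, $t_i>0$ for all $i$.
\end{lemma}

\begin{Proof}
Some $t_i$ is positive, since it is feasible to work briefly on one task, after a brief rest if $x_0=x_{max}$. Suppose that $t_j=0$. Delete task $j$, passing its rest to the next task (or dropping it if $j=N$), and split task $i$ into two halves with no rest between them. The operator works at the same instants as before, so this is an improvement with $\delta=t_i/2$, a contradiction.
\end{Proof}

Next, we introduce the main tool. A \emph{cycle} is a time interval at whose two ends the level is the same. Since (\ref{ode}) is time invariant, we may cut a cycle out of a trajectory, or insert one at a point of matching level, and the remainder of the trajectory is merely shifted in time. Integrating (\ref{ode}) over a cycle $C$ gives
\begin{align}
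\mbox{time worked in }C=\int_C b(t)\,dt=\int_C x(t)\,dt. \label{key}
\end{align}
As $|dx/dt|\leq\alpha$, \emph{a cycle of duration $\epsilon$ that visits level $y$ contains $y\epsilon$ units of work, up to an error of at most $\alpha\epsilon^2$.}

We say that task $j$ is \emph{extendable at level $y$} if $y=x_j<x_{max}$ or $y=\bar{x}_j>x_{min}$. The following lemma lengthens such a task by a cycle; see Fig.~\ref{fig}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=3cm,y=4.2cm,font=\footnotesize]
\draw[->] (0,0.12)--(2.25,0.12) node[right]{$t$};
\draw[->] (0,0.12)--(0,0.98) node[above]{$x(t)$};
\draw[dotted] (0,0.9) node[left]{$x_{max}$}--(2.2,0.9);
\draw[thick] plot[domain=0:0.875] (\x,{0.6*exp(-\x)});
\draw[thick] plot[domain=0.875:1.792] (\x,{1-0.75*exp(0.875-\x)});
\draw[thick] plot[domain=1.792:2.128] (\x,{0.7*exp(1.792-\x)});
\draw[thick,blue,dashed] plot[domain=0.405:1.629] (\x,{1-0.6*exp(0.405-\x)});
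\draw[thick,blue,dashed] plot[domain=1.629:1.792] (\x,{0.7*exp(1.792-\x)});
\draw[<->] (0.405,0.4)--node[above]{$\epsilon$}(1.099,0.4);
\draw[<->] (1.099,0.7)--node[below]{$\epsilon$}(1.792,0.7);
\node[below] at (0.875,0.25) {$\bar{x}_i$};
\node[right] at (1.792,0.72) {$x_i$};
\end{tikzpicture}
\caption{A cycle of duration $\epsilon$ is cut from the start of task $i$ (solid), and one of the same duration is inserted at its end (dashed). The higher cycle contains more work.}
\label{fig}
\end{figure}

\begin{lemma}\label{lem:move}
Consider a feasible policy with positive processing times, in which task $j$ is extendable at level $y$. For all small $\epsilon>0$, each of the following changes is achieved by a feasible policy, with the other processing times unchanged.
\begin{itemize}
\item[i)] If $\sum_k(t_k+r_k)<T$, task $j$ gains $y\epsilon+O(\epsilon^2)$.
\item[ii)] If $r_i>0$ and $\bar{x}_i<y$, task $i$ loses $\bar{x}_i\epsilon+O(\epsilon^2)$ and task $j$ gains $y\epsilon+O(\epsilon^2)$. Here $j=i$ is allowed.
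\end{itemize}
Change i) is an improvement, and so is ii) if $j=i$ or $t_j<t_i$.
\end{lemma}

\begin{Proof}
Starting at level $y$, work for $s$ and rest for $\epsilon-s$, in either fixed order. The net change of level is continuous in $s$, nonpositive at $s=0$ and nonnegative at $s=\epsilon$. Hence, some $s$ gives a cycle. If $y=x_j$, insert the work-first cycle at the end of task $j$. It stays in $[y,y+\alpha\epsilon]$, and its rest joins $r_{j+1}$ (or is dropped if $j=N$). If $y=\bar{x}_j$, insert the rest-first cycle where the work on task $j$ starts. It stays in $[y-\alpha\epsilon,y]$, and its rest joins $r_j$. In both cases, the limits are respected for small $\epsilon$, at most $\epsilon$ extra time is used, and (\ref{key}) gives the gain of task $j$. This proves i).

For ii), we first free $\epsilon$ units of time, where $\epsilon<\min\{r_i,t_i\}$. Consider the interval formed by the last $\epsilon-s$ units of rest before task $i$ and the first $s$ units of work on it. By the same sign argument, it is a cycle for some $s$. Cut it out. It visits level $\bar{x}_i$, so (\ref{key}) gives the loss of task $i$. Among the levels $\bar{x}_k$ and $x_k$, only $\bar{x}_i$ can change, so task $j$ is still extendable at $y$. Now insert a cycle as above.

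The last claim holds because $y>0$, and because in ii) the gain exceeds the loss for small $\epsilon$, while the loss tends to $0$.
\end{Proof}

The structural properties now follow by choosing $i$ and $j$. We begin with the case where some time is left over.

\begin{lemma}\label{lem:slack}
If an efficient policy uses less than $T$ units of time, then every task starts at $x_{min}$ and ends at $x_{max}$.
\end{lemma}

\begin{Proof}
Otherwise some task is extendable, and Lemma~\ref{lem:move}~i) gives an improvement.
\end{Proof}

The next lemma shows that a task which follows a rest ends at the upper limit, and is a shortest task among those that do.

\begin{lemma}\label{lem:rest}
In an efficient policy, let $r_i>0$. Then $x_i=x_{max}$, and $t_i\leq t_j$ for every $j$ with $x_j=x_{max}$.
\end{lemma}

\begin{Proof}
If $x_i<x_{max}$, then task $i$ is extendable at level $x_i>\bar{x}_i$. If $x_i=x_j=x_{max}$ and $t_j<t_i$, then the shorter task starts higher, so task $j$ is extendable at level $\bar{x}_j>\bar{x}_i\geq x_{min}$. In either case, Lemma~\ref{lem:move}~ii) gives an improvement.
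\end{Proof}

\section{The Optimal Solution}
We can now assemble the result of \cite{bu}. Parts a) and b) below are called \emph{policy 1} and \emph{policy 2} there.

\begin{theorem}\label{thm}
Under the assumptions of Section~\ref{sect:model}, some optimal policy for (\ref{problem}) has the following form, with $m\in\{0,\dots,N\}$ and $\tilde{t}_1,\tilde{t}_2>0$. If $u$ is strictly concave, every optimal policy has this form.
\begin{itemize}
\item[a)] For $i\leq m$, we have $r_i=0$ and $t_i=\tilde{t}_1$.
\item[b)] For $i>m$, we have $r_i>0$, $t_i=\tilde{t}_2$ and $x_i=x_{max}$. The rests $r_{m+2},\dots,r_N$, and also $r_{m+1}$ if $x_m=x_{max}$, share a value $\tilde{r}_2$ that is determined by $\tilde{t}_2$.
\item[c)] All of the time $T$ is used, unless $\bar{x}_i=x_{min}$ and $x_i=x_{max}$ for all $i$.
\item[d)] If $x_N<x_{max}$, then $m=N$ and $\tilde{t}_1=T/N$.
\end{itemize}
\end{theorem}

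\begin{Proof}
The case $x_{max}=1$ was settled in Section~\ref{sect:model}. Otherwise, it suffices to show that every efficient policy has this form. Its processing times are positive by Lemma~\ref{lem:positive}. Let $m$ be the number of tasks before the first positive rest, with $m=N$ if there is none.

The first $m$ tasks form one uninterrupted work period. If two of them had different lengths, averaging the two would leave $x(t)$ unchanged and be an improvement. This gives a).

By Lemma~\ref{lem:rest}, a task that follows a rest ends at $x_{max}$, so the next task needs a rest as well. Thus, $r_i>0$ and $x_i=x_{max}$ for all $i>m$. By Lemma~\ref{lem:rest} again, none of these tasks is longer than another. They therefore start at one common level, determined by $\tilde{t}_2$, and $\tilde{r}_2$ is the time needed to fall from $x_{max}$ to that level. This gives b).

Part c) is Lemma~\ref{lem:slack}, and d) follows from a)--c).
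\end{Proof}

The distinction between some and every optimal policy is necessary. For instance, if $u(t)=t$ and the operator can work for all of $T$, then any division of $T$ among the tasks is optimal.

The theorem keeps the utilization as high as the processing times allow: each task either has no rest or ends at $x_{max}$. In particular, if $0<m<N$, then $\bar{x}_{m+1}<x_m$, so processing task $m+1$ without a rest would overshoot $x_{max}$. Our last lemma compares the two phases in this case.

\begin{lemma}\label{lem:compare}
In an efficient optimal policy with $0<m<N$, we have $\tilde{t}_1\geq\tilde{t}_2$. The inequality is strict if $x_m<x_{max}$ and $u$ is strictly increasing and differentiable on $(0,\infty)$.
\end{lemma}

\begin{Proof}
Take $i=m+1$ and $j=m$. If $x_m=x_{max}$, apply Lemma~\ref{lem:rest}. Otherwise, task $m$ is extendable at level $x_m>\bar{x}_{m+1}$, and the change in Lemma~\ref{lem:move}~ii) would be an improvement if $\tilde{t}_1<\tilde{t}_2$. Under the additional assumptions on $u$, we have $u'>0$. If $\tilde{t}_1=\tilde{t}_2$, the same change then adds $u'(\tilde{t}_1)(x_m-\bar{x}_{m+1})\epsilon+o(\epsilon)>0$ to the reward, contradicting optimality.
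\end{Proof}

Lemma~\ref{lem:compare} differs from \cite[Lemma~5]{bu} in two ways. First, that lemma asserts $\tilde{t}_1>\tilde{t}_2$ whenever $x_m=x_{max}$. Second, for $x_m<x_{max}$ and $N<2m$, it asserts $\tilde{t}_1<\tilde{t}_2$ if
\begin{align}
m\,\frac{1-x_m}{x_m}>(N-m)\,\frac{1-\bar{x}_{m+1}}{\bar{x}_{m+1}}, \label{test}
\end{align}
and $\tilde{t}_1=\tilde{t}_2$ if the two sides are equal. We give counterexamples to the first assertion and to the test (\ref{test}) in the next section. In its remaining cases, \cite[Lemma~5]{bu} asserts $\tilde{t}_1>\tilde{t}_2$, which Lemma~\ref{lem:compare} confirms for strictly increasing differentiable utilities. These include all the utilities named in \cite{bu}.

\section{Numerical Results}
We close with three examples, in which $N=3$, $\alpha=1/8$, $x_0=0.7$, $x_{max}=0.85$ and $u(t)=\log(1+t)$. Working from $0.7$ up to $0.85$ takes $\tau=8\log2\approx5.545$, and resting back down takes $\rho=8\log(17/14)\approx1.553$.

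For the first example, let $x_{min}=0.7$ and $T=3\tau+2\rho$. No task can be longer than $\tau$, so the only optimal policy is $t_1=t_2=t_3=\tau$, $r_1=0$, $r_2=r_3=\rho$. Here $m=1$ and $x_m=x_{max}$, and yet $\tilde{t}_1=\tilde{t}_2$.

For the second example, let $x_{min}=0.4$ and let $T$ decrease to $\tau$. The optimal reward is at least $3u(\tau/3)$. By strict concavity, every limit point of the optimal policies therefore has $t_i=\tau/3$ and $r_i=0$. Hence, $x_2<x_{max}$ for $T$ slightly above $\tau$, and Theorem~\ref{thm} shows that $m\geq2$ and that all of $T$ is used. Since $T>\tau$, there must be a rest, so $m=2$. The levels $x_2$ and $\bar{x}_3$ tend to the same limit in $(0,1)$, so (\ref{test}) holds for $T$ close enough to $\tau$. Nevertheless, $\tilde{t}_1>\tilde{t}_2$ by Lemma~\ref{lem:compare}.

For the third example, let $x_{min}=0.4$ and $T=7.4$, as in the last example of \cite{bu}. That paper does not list $\alpha$ or $u$, but our choices are consistent with its reported solution, $m=2$, $\tilde{t}_1=2.4013$, $\tilde{t}_2=2.2610$ and $r_3=0.3364$. These values give $x_2\approx0.8354$ and $\bar{x}_3\approx0.8010$. The two sides of (\ref{test}) are about $0.394$ and $0.248$, so again (\ref{test}) holds while $\tilde{t}_1>\tilde{t}_2$. Moreover, $x_2u'(\tilde{t}_1)\approx\bar{x}_3u'(\tilde{t}_2)\approx0.2456$: a short cycle is worth the same at the end of the second task as at the start of the third.

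\begin{thebibliography}{9}

\bibitem{yd}
R.~Yerkes and J.~Dodson.
The relation of strength of stimulus to rapidity of habit-formation.
\emph{Journal of Comparative Neurology and Psychology}, 18(5):459--482, 1908.

\bibitem{koch}
T.~Koch, A.~Lapidoth, and P.~Sotiriadis.
Channels that heat up.
\emph{IEEE Transactions on Information Theory}, 55(8):3594--3612, 2009.

\bibitem{ozel}
O.~Ozel, S.~Ulukus, and P.~Grover.
Energy harvesting transmitters that heat up: Throughput maximization under temperature constraints.
\emph{IEEE Transactions on Wireless Communications}, 15(8):5440--5452, 2016.

\bibitem{rajan}
D.~Rajan and P.~S. Yu.
Temperature-aware scheduling: When is system-throttling good enough?
IBM Research Report RC24331, August 2007.

\bibitem{kumar}
P.~Kumar and L.~Thiele.
Thermally optimal stop-go scheduling of task graphs with real-time constraints.
In \emph{Asia and South Pacific Design Automation Conference}, pages 123--128, January 2011.

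\bibitem{bu}
M.~Bastopcu and S.~Ulukus.
Scheduling a human channel.
arXiv:1812.03156, December 2018.

\bibitem{ssb}
V.~Srivastava, A.~Surana, and F.~Bullo.
Adaptive attention allocation in human-robot systems.
In \emph{American Control Conference}, June 2012.

\bibitem{sf}
K.~Savla and E.~Frazzoli.
Maximally stabilizing task release control policy for a dynamical queue.
arXiv:0909.3651, 2009.

\end{thebibliography}

\end{document}
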